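\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\AGEF}{\textbf{AG}~\textbf{EF}}
\newcommand{\stub}{\mathcal{T}}
\newcommand{\arr}[1]{\xrightarrow{#1}}

\begin{document}

\title{Be Stubborn, and Take a Shortest Path!}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A state space is called \AGEF{} terminating when each of its states has a path
to a terminal state.
Valmari proved that, for models with deterministic transitions, the reduced
state space of the basic strong stubborn set method has this property if and
only if the full state space has it.
This note gives a short, direct proof of his theorem.
Both directions follow from one lemma: a shortest path from a set that is
closed under reduced edges to a set that is closed under all edges can be
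slid along any reduced edge that leaves its first state.
The proof uses no earlier result on stubborn sets, not even the preservation
of terminal states, and the state spaces may be infinite.
\end{abstract}

\section{Introduction}\label{S:intro}

Stubborn set methods save time and memory by leaving some enabled transitions
unfired in the states that they visit.
What can be learnt from the resulting reduced state space depends on the rules
that govern the choice.
The \emph{basic strong stubborn set method} has three rules, called D0, D1,
and D2.
It finds all reachable terminal states.
However, it may postpone an enabled transition forever, which is known as the
\emph{ignoring problem}~\cite{Val91}.

Valmari~\cite{Val15} showed that this problem does not harm the checking of
safety properties if the model is \emph{\AGEF{} terminating}, that is, if it
can never lose the possibility of reaching a terminal state.
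His main theorem~\cite[Theorem~3]{Val15} makes the observation usable.
It says that, with deterministic transitions, the full state space is \AGEF{}
terminating if and only if the reduced one is.
So a tool can check the assumption without building the full state space.

The proof in~\cite{Val15} rests on the classical theorem on terminal states
and on a commutation lemma.
Its hard direction constructs seven sequences of states, transitions, and
transition strings simultaneously.
The construction step has several cases, and a lexicographic measure shows
that the construction ends.

This note proves the same theorem under the same assumptions with one short
lemma, which is applied once for each direction.
The idea is to minimize the length of a path over \emph{both} of its ends,
each end ranging over a suitably closed set.
Such a path contains no transition that is stubborn at its first state, and it
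is still minimal after being moved along a reduced edge.
So its transition string never changes, and no cases arise.

The two elementary steps in the lemma are not new.
Moving the first stubborn transition of a path to the front, and commuting a
stubborn transition with a path that contains none, go back to Valmari's early
work~\cite{Val91}.
They are presented in detail in the proofs of Theorem~3.3 and Lemma~3.7
of~\cite{NVW21}.
Choosing a minimal object is, of course, a standard device.
The contribution is the choice of what to minimize, which lets one lemma do
the work of both the terminal state theorem and the lexicographic
construction.

Section~\ref{S:example} illustrates the idea, and Section~\ref{S:background}
gives the definitions.
The whole proof is in Section~\ref{S:proof}.
It is compared with earlier arguments in Section~\ref{S:discussion}.

\section{A Motivating Example}\label{S:example}

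Take two processes that do not interact and that both start in local state~0.
The first either stops by moving to~1 with transition $a$, or moves to~2 with
$b$ and then loops there with $c$.
The second can only move to~1 with $d$.
Let the reduction run the second process only after the first has stopped.
With each state written as two digits, the reduced state space consists of
\[
00 \arr{a} 10 \arr{d} 11
\qquad\text{and}\qquad
00 \arr{b} 20 \arr{c} 20 .
\]

The state $21$ is reachable, and termination is impossible from it.
The reduced state space contains neither $21$ nor anything reachable from it,
because $d$ is ignored at $20$.
The error is nevertheless visible at $20$, the state where the reduced state
space comes \emph{nearest} to $21$.
Whatever the reduction does from $20$ on can be copied from $21$ on, with $d$
always separating the two.
As long as something separates them, the reduction is not at a terminal state.
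We will see that nearest states always behave like this.

\section{Background on Stubborn Sets}\label{S:background}

The setting is that of~\cite{Val15}.
A model has a set $S$ of states, an initial state $\hat s \in S$, a set $T$ of
transitions, and a set of \emph{edges} $s \arr{t} s'$, where $s, s' \in S$ and
$t \in T$.
None of the sets need be finite.
Transitions are \emph{deterministic}: for given $s$ and $t$, at most one such
$s'$ exists.
If it exists, $t$ is \emph{enabled} at $s$.
A state at which no edge starts is \emph{terminal}.

For a finite, possibly empty string $\sigma$ of transitions, $s \arr{\sigma}
s'$ denotes a path from $s$ to $s'$ whose labels spell $\sigma$.
When some such path exists, $s'$ is \emph{reachable from} $s$.
The \emph{full state space} consists of the states that are reachable from
$\hat s$, called simply \emph{reachable}, and the edges between them.

The basic strong stubborn set method gives each state $s$ a \emph{stubborn
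set} $\stub(s) \subseteq T$.
The following is required for every $t \in \stub(s)$ and every finite string
$\sigma$ of transitions that are outside $\stub(s)$.
\begin{itemize}
\item[D0:] Unless $s$ is terminal, some member of $\stub(s)$ is enabled
at~$s$.
\item[D1:] $s \arr{\sigma t} x'$ implies $s \arr{t \sigma} x'$.
\item[D2:] If $t$ is enabled at $s$ and $s \arr{\sigma} x$, then $t$ is
enabled at~$x$.
\end{itemize}

The \emph{reduced state space} is the smallest graph that contains $\hat s$
and, with each of its states $s$, contains every edge $s \arr{t} s'$ such that
$t \in \stub(s)$, together with $s'$.
Its states, edges, and paths are called \emph{r-states}, \emph{r-edges}, and
\emph{r-paths}.
They are also in the full state space.
An r-state at which no r-edge starts is \emph{r-terminal}.

The full state space is \emph{\AGEF{} terminating} when every reachable state
has a path to a terminal state.
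The reduced state space is \emph{\AGEF{} terminating} when every r-state has
an r-path to an r-terminal state.

\section{Shortest Paths and \AGEF{} Termination}\label{S:proof}

Let $R$ be a set of r-states that no r-edge leads out of, and let $X$ be a set
of states that no edge leads out of.
Among all paths that start in $R$ and end in $X$, those of minimum length are
called \emph{bridges}.
The length may be zero.
A bridge exists whenever there is any path from $R$ to $X$.

The lemma says that bridges slide along r-edges.

\begin{lemma}\label{L:slide}
If $s \arr{\sigma} x$ is a bridge and $s \arr{t} s'$ is an r-edge, then there
is an edge $x \arr{t} x'$ such that $s' \arr{\sigma} x'$ is a bridge.
\end{lemma}
\begin{IEEEproof}
No transition of $\sigma$ is in $\stub(s)$.
Otherwise, write $\sigma = \alpha u \beta$, where $u$ is the first one that
is.
D1 applied to $\alpha u$ gives $s \arr{u} s'' \arr{\alpha\beta} x$.
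The first step is an r-edge, so $s'' \in R$, and $s'' \arr{\alpha\beta} x$ is
a path from $R$ to $X$ that is shorter than a bridge.

Hence D2 gives an edge $x \arr{t} x'$, and D1 then gives $s \arr{t\sigma} x'$.
By determinism, $s' \arr{\sigma} x'$.
This path is a bridge, because $s' \in R$, $x' \in X$, and the length has not
changed.
\end{IEEEproof}

It only remains to choose $R$ and $X$.

\begin{theorem}[Valmari]\label{T:main}
Assume that transitions are deterministic and that the stubborn sets obey D0,
D1, and D2.
The full state space is \AGEF{} terminating if and only if the reduced state
space is.
\end{theorem}
\begin{IEEEproof}
Let the full state space be \AGEF{} terminating, and let $q$ be an r-state.
Take as $R$ the states to which $q$ has an r-path, and as $X$ the terminal
states.
By assumption $q$ has a path to $X$, so there is a bridge $s \arr{\sigma} x$.
No edge starts at $x$, so by Lemma~\ref{L:slide} no r-edge starts at $s$.
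Thus $q$ has an r-path to the r-terminal state $s$.

Conversely, let the reduced state space be \AGEF{} terminating, and let $q$ be
a reachable state.
Take as $R$ all r-states, and as $X$ the states that are reachable from $q$.
There is a path from $\hat s \in R$ to $q \in X$, so there is a bridge.
By assumption, its first state has an r-path to an r-terminal state $z$.
Applying Lemma~\ref{L:slide} to each edge of this r-path in turn yields a
bridge that starts at $z$.
By D0, $z$ is terminal, so this bridge has length zero, and $z \in X$.
Thus $q$ has a path to the terminal state $z$.
\end{IEEEproof}

\section{Comparison and Discussion}\label{S:discussion}

The complete proof appeals to D1 twice, and to each of D0, D2, and determinism
once.
The proof in~\cite{Val15} tracks an edge at which the possibility of
termination is lost, together with a path to that edge and a path from its
start to a terminal state.
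All three must be maintained at every step, and sometimes chosen anew.
None of them appears above.

A more demanding comparison is with the proof that one obtains from the
classical technique for reductions without ignoring, which originates
in~\cite{Val91}.
There one takes an arbitrary path to $q$ and carries it along an r-path
towards an r-terminal state, testing at each step whether it contains a
stubborn transition.
When it does, that transition is moved to the front and fired, a new r-path is
chosen, and the process restarts with the rest of the path.
This takes two nested inductions with a case distinction inside.
The other direction takes a third induction, the one that proves the terminal
state theorem.
With bridges, the test always fails and there is no restart.
One minimal choice replaces both the outer induction and the third one, and
all that is left is to repeat Lemma~\ref{L:slide} along a single r-path.

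Indeed, the preservation of terminal states is now a by-product.
Let $z$ be a reachable terminal state, let $R$ consist of all r-states, and
let $X = \{z\}$.
The first state of a bridge is r-terminal by Lemma~\ref{L:slide} and thus
terminal by D0.
So it equals $z$, and $z$ is an r-state.

The uses of D2 and determinism in the lemma cannot be avoided.
Consider the three-state model with the edges
\[
\hat s \arr{a} z , \qquad
\hat s \arr{b} y , \qquad
\hat s \arr{c} \hat s , \qquad
y \arr{c} y ,
\]
where $\stub(\hat s) = T \setminus \{b\}$ and $\stub(y) = \stub(z) = T$.
The r-states are $\hat s$ and $z$, so the reduced state space is \AGEF{}
terminating.
The full one is not, because of $y$.
The only violated assumption is D2 for $a$ at $\hat s$.
In particular, the theorem does not extend to weak stubborn
sets~\cite{NVW21}, which require D2 of just one enabled stubborn transition.
If $a$ is renamed to $c$, then D0, D1, and D2 all hold as stated, and only
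determinism fails.

Later work in this area includes the journal version~\cite{Val17}
of~\cite{Val15}, the exposition~\cite{VaH17}, and the preservation of fair
testing equivalence by a stubborn set method designed for
traces~\cite{VaV18}.
The full texts of these three were not available when this note was written.
They may contain a shorter proof than that of~\cite{Val15}, and the comparison
above is made only with the two arguments that it describes.

\end{document}
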